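# Identification of multi-factor stochastic covariance models from returns at a fixed sampling frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$ asset prices whose spot covariance matrix is a smooth function of an unobserved stationary elliptic diffusion on a compact manifold. The diffusion is independent of the price noise, may have any dimension and need not be reversible. We prove that the law of the prices sampled at one fixed step $\Delta>0$, however large, determines the law of the covariance process in continuous time and the number of factors. Identification holds within the class of models satisfying two local conditions: the variance of one asset has a unique interior non-degenerate minimum with simple Hessian eigenvalues, and the model is observable at that point. On every closed manifold this class contains an open dense set of models, in which the drift is unrestricted. A minimum distance estimator of the stationary law of the spot covariance is uniformly consistent on compact subsets of the class. An example shows that identification can fail for hypoelliptic factors.

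## 1 Introduction

This work asks whether the law of an unobserved spot covariance process $(\Sigma_t)_{t\ge0}$ can be recovered from prices recorded at a fixed frequency. The data are $Z_\Delta,\dots,Z_{n\Delta}$, where
$$dZ_t=\Sigma_t^{1/2}\,dW_t,\qquad Z_0=0,\tag{1.1}$$
and $W$ is a standard Brownian motion on $\mathbb R^d$ independent of $(\Sigma_t)$. The step $\Delta>0$ is arbitrary and does not change with $n$.

Non-parametric estimators of the stationary volatility density were constructed by van Es, Spreij and van Zanten [22] and by Comte and Genon-Catalot [7]. Brenner Miguel [4] treats two assets with diagonal $\Sigma_t$ by multiplicative deconvolution with the Mellin transform. These methods deconvolve a single squared return, which leads to the law of the *integrated* volatility. To reach the spot volatility they let $\Delta\to0$. For fixed $\Delta$, van Zanten and Zareba [23] estimate the density of the integrated volatility, and Genon-Catalot, Jeantheau and Larédo [11] study parametric one-factor models.

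The fixed-frequency problem is better understood when the process is observed directly. For reversible diffusions the generator is the self-adjoint logarithm of the transition operator, up to the factor $\Delta$. This underlies the scalar theory of Gobet, Hoffmann and Reiß [12] and the multivariate results of Nickl [18]. Without reversibility, different generators can produce the same sampled law. This is the aliasing problem of Phillips [19] and Hansen and Sargent [14]. Christensen, Neri and Parra-Alvarez [6] give conditions for local identification in linear state space models, and Duffie and Glynn [9] use random sampling times. Gassiat, Le Corff and Lehéricy [10] identify translation hidden Markov models non-parametrically in discrete time.

Our setting combines three difficulties.

- The matrix $\Sigma_t$ need not be diagonal. Returns then give the Laplace transform of the integrated covariances only at matrices of rank one, which in general does not determine their law.
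- The number of factors driving $\Sigma_t$ is unknown, and may exceed the number of its entries.
- The factors need not be reversible, so aliasing has to be excluded.

We show that under generic local conditions none of these prevents identification. We know of no earlier non-parametric result of this kind for hidden non-reversible factors, even for one asset. Our restrictions are a compact factor space, smooth coefficients and the absence of leverage. We prove consistency, but no rate of convergence.

The proof evaluates the characteristic function of the returns at large arguments. This confines the factors near the point where the variance of one asset is smallest. There the dynamics are those of an anisotropic harmonic oscillator, which cannot rotate and so cannot be aliased. Unique continuation carries this information to the whole factor space.

Several tools are borrowed. Comparing hidden models through an invariant subspace goes back to realisation theory for hidden Markov chains [3, 17]. Our observability condition is an analogue of that of Hermann and Krener [16]. Reading local data from the bottom of a potential well is familiar from inverse spectral theory [13].

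The rest of this section gives the model and the assumptions. Section 2 contains the identification theorem and the estimator, and Section 3 gives examples. Section 4 states the general results on invariant subspaces used for Section 2. All proofs are in the Appendix.

**Stochastic volatility model.** A *model* is a triple $\mathfrak m=(N,L,\Sigma)$ as follows.

$(\mathbf B_0)$ $N$ is a compact connected smooth manifold of dimension $k\ge1$, possibly with boundary. $L$ is an elliptic diffusion generator on $N$ with smooth coefficients. The factor process $(\xi_t)$ is the stationary $L$-diffusion, reflected in the conormal direction at the boundary. The map $\Sigma$ from $N$ to the positive definite $d\times d$ matrices is smooth, and $\Sigma_t=\Sigma(\xi_t)$ in (1.1).

The bracket $\Gamma(f,g)=\frac12(L(fg)-fLg-gLf)$ defines a Riemannian metric on $N$. The stationary law $\pi$ has a smooth positive density. We can write $L=L_s+B$, where $L_s$ is the self-adjoint Neumann operator of the form $\int\Gamma(f,f)\,d\pi$ and $B$ is a vector field that is skew-symmetric in $L^2(\pi)$. The time-reversed process has generator $\widehat L=L_s-B$.

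**Assumptions on the volatility process.** Put $q=\Sigma_{11}$. A *word* is a finite product, possibly empty, of the differential operator $L$ and the operators of multiplication by the entries $\Sigma_{ij}$. A smooth function is *flat* at a point if all its Taylor coefficients vanish there.

$(\mathbf B_1)$ The function $q$ attains its minimum $q_0$ at a single point $p$, which is interior. In suitable Riemannian normal coordinates at $p$,
$$q(x)=q_0+\sum_{i=1}^k\omega_i^2x_i^2+O(|x|^3),\qquad 0<\omega_1<\dots<\omega_k .$$

$(\mathbf B_2)$ If $f$ is smooth and $(\mathcal Wf)(p)=0$ for every word $\mathcal W$, then $f$ is flat at $p$. The same holds with $\widehat L$ in place of $L$.

After a linear change of $Z$, any fixed portfolio can play the role of the first asset. The observability condition $(\mathbf B_2)$ can be checked as follows.

**Proposition 1.1.** *Let $(\mathbf B_0)$ and $(\mathbf B_1)$ hold. Each of the following conditions implies $(\mathbf B_2)$.*

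*(a) The map $\Sigma$ is an immersion at $p$.*

*(b) The numbers $\sum_i\alpha_i\omega_i^2$, for $\alpha\in\mathbb N_0^k$ with $|\alpha|\in\{2,3\}$, are pairwise distinct, and $\partial_i^3q(p)\ne0$ for all $i$ in the coordinates of $(\mathbf B_1)$.*

*If $N$ has no boundary, the models on $N$ satisfying $(\mathbf B_1)$ and (b) form an open dense set in the $C^\infty$ topology.*

Conditions $(\mathbf B_1)$ and (b) involve only $\Sigma_{11}$ and the second-order part of $L$. They do not restrict the drift or the other entries of $\Sigma$.

## 2 Identification and volatility density estimation

**Notation.** We work in the complex space $L^2(\pi)$ with the bilinear pairing $\langle f,g\rangle=\int fg\,d\pi$. For $w\in\mathbb R^d$ let
$$A_w=L-w^T\Sigma w,\qquad T_w=e^{\Delta A_w}.$$
Their transposes $\widehat A_w$ and $\widehat T_w$ are the same operators for the reversed model. Conditioning on $\xi$ and applying the Feynman–Kac formula gives, for $0=t_0<\dots<t_m$,
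$$\mathbb E\exp\Big(i\sqrt2\sum_{j=1}^m w_j^T(Z_{t_j}-Z_{t_{j-1}})\Big)=\big\langle1,\,e^{(t_1-t_0)A_{w_1}}\cdots e^{(t_m-t_{m-1})A_{w_m}}1\big\rangle.\tag{2.1}$$
The data determine (2.1) only when all $t_j$ are multiples of $\Delta$.

**Theorem 2.1 (Identification).** *Let $\mathfrak m$ and $\mathfrak m'$ satisfy $(\mathbf B_0)$–$(\mathbf B_2)$, on possibly different manifolds. Suppose that for one $\Delta>0$ the sequences $(Z_{j\Delta})_{j\ge1}$ and $(Z'_{j\Delta})_{j\ge1}$ have the same law. Then $k=k'$, and the processes $(\Sigma_t)_{t\ge0}$ and $(\Sigma'_t)_{t\ge0}$ have the same law.*

*If $\mathfrak m$ satisfies condition (b) of Proposition 1.1, then $(\mathbf B_2)$ need not be assumed for $\mathfrak m'$.*

In particular, the stationary law of the spot variances and correlations is identified. So is the law of the prices at every other sampling frequency.

**Estimation strategy.** Let $\varphi_m^{\mathfrak m}(w_1,\dots,w_m)$ be (2.1) with $t_j=j\Delta$. Let $\widetilde\varphi_m$ be its empirical version, averaged over the $n-m+1$ blocks of $m$ consecutive returns, with $\widetilde\varphi_m=0$ for $m>n$. With $\gamma_m$ the standard Gaussian law on $\mathbb R^{dm}$, put
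$$\mathfrak d(\varphi,\varphi')^2=\sum_{m\ge1}2^{-m}\int|\varphi_m-\varphi'_m|^2\,d\gamma_m .$$

Let $\Theta$ be a finite union of $C^\infty$-compact sets of models, each on a fixed manifold. Define $\widetilde{\mathfrak m}_n$ as a measurable minimiser of $\mathfrak d(\widetilde\varphi,\varphi^{\mathfrak m})$ over $\Theta$. We write $\nu_{\mathfrak m}$ for the law of $\Sigma_0$, $k_{\mathfrak m}$ for the number of factors and $\mathrm W_1$ for the Wasserstein distance.

**Theorem 2.2 (Consistency at a fixed step).** *Fix $\Delta>0$ and let all models in $\Theta$ satisfy $(\mathbf B_0)$–$(\mathbf B_2)$. As $n\to\infty$,*
$$\sup_{\mathfrak m\in\Theta}\Big(\mathbb E_{\mathfrak m}\mathrm W_1(\nu_{\widetilde{\mathfrak m}_n},\nu_{\mathfrak m})+\mathbb P_{\mathfrak m}(k_{\widetilde{\mathfrak m}_n}\ne k_{\mathfrak m})\Big)\to0 .$$
*Suppose further that every $\Sigma$ in $\Theta$ takes values in a fixed linear space $\mathbb S$ of symmetric matrices, and that its differential maps onto $\mathbb S$ almost everywhere. Then $\nu_{\mathfrak m}$ has a density $f_{\mathfrak m}$ on $\mathbb S$, and*
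$$\sup_{\mathfrak m\in\Theta}\mathbb E_{\mathfrak m}\|f_{\widetilde{\mathfrak m}_n}-f_{\mathfrak m}\|_{L^1(\mathbb S)}\to0 .$$

**Remark 2.3.** For $d=2$ and $\mathbb S$ the diagonal matrices, $f_{\mathfrak m}$ is the density targeted in [4]. The two classes of processes are not nested. We do not require $(\Sigma_t)$ to be Markov, but $(\mathbf B_0)$ and $(\mathbf B_1)$ exclude unbounded volatility and a minimum attained on a reflecting boundary.

## 3 Examples of volatility processes

**A non-reversible model with any number of factors.** On the torus $N=(\mathbb R/2\pi\mathbb Z)^k$ let $L=\sum_i\partial_i^2+b\cdot\nabla$, with any smooth $b$. For $c>0$ put
$$\Sigma_{11}(x)=c+2\sum_{i=1}^k4^i(1-\cos x_i)\big(1+\tfrac12\sin x_i\big).$$
Then $p=0$, $\omega_i^2=4^i$ and $\partial_i^3q(0)\ne0$. The sums in (b) are distinct by uniqueness of base-4 expansions. Theorem 2.1 therefore applies, whatever the other entries of $\Sigma$ are.

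**One return does not determine a covariance law.** Let $\phi$ be uniform on $[0,2\pi)$, let $c>1$, and put
$$S=\begin{pmatrix}c+\cos\phi&\sin\phi\\ \sin\phi&c-\cos\phi\end{pmatrix},\qquad S'=(c+\cos\phi)I_2 .$$
For $w=|w|(\cos\alpha,\sin\alpha)^T$ we have $w^TSw=|w|^2(c+\cos(\phi-2\alpha))$, which has the law of $w^TS'w$. So the centred Gaussian mixtures with covariances $S$ and $S'$ coincide. Yet $S$ has constant eigenvalues and $S'$ has zero correlation. Deconvolution of a single return thus cannot be extended to general covariance matrices.

**Aliasing for hypoelliptic factors.** Let $d=1$, $\varpi=2\pi/\Delta$ and $c>3+\varpi$. On the two-dimensional torus, started from the uniform law, let $\eta$ be a Brownian motion and let $d\phi_t=(2+\cos\eta_t)\,dt$. Put $\phi'_t=\phi_t+\varpi t$ and
$$\Sigma_t=c+(2+\cos\eta_t)\cos\phi_t,\qquad \Sigma'_t=c+(2+\varpi+\cos\eta_t)\cos\phi'_t .$$
Both $(\eta,\phi)$ and $(\eta,\phi')$ are stationary diffusions satisfying Hörmander's condition. Both variances have a unique non-degenerate minimum.

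Over $[j\Delta,(j+1)\Delta]$, both variances integrate to $c\Delta+\sin\phi_{(j+1)\Delta}-\sin\phi_{j\Delta}$. The sampled prices therefore have the same law. But $\Sigma_0$ has support $[c-3,c+3]$, while $\Sigma'_0$ has support $[c-3-\varpi,c+3+\varpi]$.

## 4 Invariant subspaces of sampled Feynman–Kac operators

In this section only $(\mathbf B_0)$ and $(\mathbf B_1)$ are assumed. For $h>0$ put
$$A=L-h^{-4}(q-q_0).$$
Up to an additive constant, this is $A_w$ at $w=h^{-2}e_1$. The oscillator $-\nabla^2+\sum_i\omega_i^2y_i^2$ on $\mathbb R^k$ has the spectrum
$$\mathcal E=\Big\{\sum_i(2\alpha_i+1)\omega_i:\ \alpha\in\mathbb N_0^k\Big\},\qquad E_0=\min\mathcal E .$$
Let $\Pi_E$ be the Riesz projection of $-h^2A$ for a small fixed circle around $E\in\mathcal E$, and put $\Pi_{\le K}=\sum_{E\le K}\Pi_E$. All asymptotics are for $h\to0$, and $O(h^\infty)$ means $O(h^m)$ for every $m$.

**Lemma 4.1 (Low-lying spectrum).** *Fix $E\in\mathcal E$.*

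*(i) In each half-plane $\{\operatorname{Re}z\le K\}$, the spectrum of $-h^2A$ lies within $o(1)$ of $\mathcal E$. Its resolvent is bounded on compact sets disjoint from $\mathcal E$, uniformly in small $h$. The rank of $\Pi_E$ is the multiplicity of $E$. Moreover $\|\Pi_E\|=O(1)$ and $\|A\Pi_E\|=O(h^{-2})$.*

*(ii) For smooth $g$ and $m\in\mathbb N$, every sufficiently large fixed $K$ satisfies*
$$\|(1-\Pi_{\le K})g\Pi_E\|+\|\Pi_Eg(1-\Pi_{\le K})\|=O(h^m).$$

*(iii) Let $f$ be smooth. If $f$ vanishes near $p$, then $\|\Pi_Ef\|=O(h^\infty)$. In general $\langle1,\Pi_{E_0}f\rangle=h^k(c_0f(p)+O(h))$, with $c_0>0$ independent of $f$.*

*(iv) The imaginary parts of the eigenvalues of $A$ on the range of $\Pi_E$ tend to zero.*

Part (iv) concerns $A$ itself, whose eigenvalues have size $h^{-2}$. It is the only place where the $\omega_i$ need to be distinct.

A *system* is either one model or the disjoint union of two models with the same $q_0$. In the second case functions are pairs and all operators act componentwise. The levels $E$ then range over $\mathcal E\cup\mathcal E'$, and a projection is zero in a component where $E$ is not a level. A closed subspace is *stable* if it is invariant under $T_w$ for every $w\in\mathbb R^d$.

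**Proposition 4.2 (No aliasing at the minimum).** *Let $M$ be a stable subspace of a system, and define*
$$M_\infty=\{f\in C^\infty:\ \operatorname{dist}(\Pi_Ef,M)=O(h^\infty)\text{ for every }E\}.$$
*Then $M_\infty$ contains $M\cap C^\infty$ and is invariant under every word.*

The hypothesis involves only time steps of length $\Delta$ and potentials of rank one. The conclusion involves the generator and every entry of $\Sigma$.

## 5 Appendix

### 5.1 Useful results

We use the following standard facts.

- Each $A_w$ generates an analytic semigroup of compact operators, and its generalised eigenfunctions are smooth.
- For $\zeta\ne0$, the Riesz subspace of $T_w$ at $\zeta$ is the finite sum of the generalised eigenspaces of $A_w$ with $e^{\Delta\lambda}=\zeta$.
- A closed subspace invariant under a compact operator is invariant under its Riesz projections, since the resolvent set is connected.

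The first lemma is the harmonic approximation [15, 21]. Its proof by localisation and min–max uses only the quadratic form, so a boundary away from $p$ plays no role.

**Lemma 5.1.** *Under $(\mathbf B_1)$, the $j$-th eigenvalue of $S_h=-h^2L_s+h^{-2}(q-q_0)$ converges to the $j$-th eigenvalue of the oscillator, both counted with multiplicity.*

**Lemma 5.2.** *A non-zero element of a finite sum of generalised eigenspaces of $A_w$, or of $\widehat A_w$, is not flat at any interior point.*

*Proof.* Some polynomial in the operator maps the element to a non-zero eigenfunction, and this operation preserves flatness. By Aronszajn's theorem [2], a solution of a second-order elliptic equation with smooth coefficients and real principal part that is flat at one point vanishes on the connected domain. ∎

The next argument is due to Keldysh; compare [1].

**Lemma 5.3.** *Let $P_\lambda$ be the Riesz projections of $A_w$ in a system. Every $f$ lies in the closed span of the vectors $A_w^jP_\lambda f$.*

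*Proof.* Let a continuous functional $y$ annihilate these vectors. Then $F(z)=y((z-A_w)^{-1}f)$ is entire.

A resolvent $R$ of $A_w$ maps $L^2$ to $H^2$, so it lies in a Schatten class. By [8, Section XI.9] there is a regularised determinant $D(z)$ such that $D(z)$ and $D(z)(1-zR)^{-1}$ are entire of finite order. Hence $F$ has finite order.

The numerical range of $A_w$ lies in a parabola around the negative real axis. So $F(z)=O(1/|z|)$ outside every sector around that axis. The Phragmén–Lindelöf principle in a narrow sector and Liouville's theorem give $F=0$. Thus $y(f)=\lim_{z\to+\infty}zF(z)=0$. ∎

### 5.2 Proof of Section 1

*Proof of Proposition 1.1.* Let $\mathcal O$ be the smallest algebra of functions that contains $1$ and all $\Sigma_{ij}$ and is closed under $\Gamma$. Since $[[L,f],g]=2\Gamma(f,g)$, multiplication by an element of $\mathcal O$ is a linear combination of words. The same holds for $\widehat L$.

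It suffices to find a homogeneous polynomial $R\ge0$, $R\neq0$, such that for every homogeneous $P\neq 0$ the product $RP$ is the leading term at $p$ of some $g\in\mathcal O$. Indeed, suppose that a real $f$ has leading term $P$. Then $gf$ has leading term $RP^2$, of some even degree $2m$, and
$$L^m(gf)(p)=\widehat L^m(gf)(p)=(\nabla^2)^m(RP^2)>0 .$$
The inequality holds because the last expression is a positive multiple of the mean of $RP^2$ over the unit sphere.

Under (a) we take $R=1$.

Under (b), put $\mu_i=\omega_i^2$ and let $q_3=\sum_{|\alpha|=3}c_\alpha x^\alpha$ be the cubic part of $q$. The operator $X=\frac12\Gamma(q,\cdot)$ preserves $\mathcal O$. On polynomials with terms of degree 2 and 3, modulo higher terms, it acts as
$$\sum_i\mu_ix_i\partial_i+\tfrac12\nabla q_3\cdot\nabla .$$
Its eigenvalues $\alpha\cdot\mu$ are distinct. The eigenvectors are the cubic monomials and
$$g_j=x_j^2-\sum_{|\alpha|=3}\frac{\alpha_jc_\alpha}{\alpha\cdot\mu-2\mu_j}\,x^\alpha .$$
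In this basis $q-q_0$ has coefficient $\mu_j$ on $g_j$ and coefficient $4c_{3e_i}\ne0$ on $x_i^3$. The eigenprojections are polynomials in $X$. Hence $x_i^2$ and $x_i^3$ are leading terms of elements of $\mathcal O$, and $R=x_1^2\cdots x_k^2$ works.

Finally, $(\mathbf B_1)$ and (b) are open conditions by the implicit function theorem. On a closed manifold, a small perturbation of $q$ has a unique non-degenerate minimum. Adding small quadratic and cubic terms, cut off near that minimum, gives $(\mathbf B_1)$ and (b). ∎

### 5.3 Proofs of Section 2

*Proof of Theorem 2.1.* Work on the disjoint union of the two models. Let $M$ be the closed span of the vectors $T_{w_1}\cdots T_{w_m}(1,1)$, $m\ge0$. It is stable. By (2.1) and the hypothesis, the functional
$$\ell(f,f')=\int f\,d\pi-\int f'\,d\pi'$$
vanishes on $M$.

*Step 1: comparison at the minima.* Take $w=h^{-2}e_1$ with $h$ small. By Lemma 4.1(i) and (iii), the exponential growth rate of $\langle1,T_w^m1\rangle$ as $m\to\infty$ is
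$$-\Delta\big(h^{-4}q_0+h^{-2}(E_0+o(1))\big).$$
This rate is common to the two models. Hence $q_0=q_0'$ and $E_0=E_0'$, and the union is a system.

For $(f,f')\in M_\infty$ we have $\ell(\Pi_{E_0}(f,f'))=O(h^\infty)$. By Lemma 4.1(iii),
$$h^k\big(c_0f(p)+O(h)\big)=h^{k'}\big(c_0'f'(p')+O(h)\big).$$
Taking $(f,f')=(1,1)$ gives $k=k'$ and $c_0=c_0'$. Consequently $f(p)=f'(p')$ on $M_\infty$.

For a word $\mathcal W$, let $\mathcal W'$ be the same word in $L'$ and $\Sigma'$. Proposition 4.2 now yields
$$M\cap C^\infty\subset J:=\{(f,f')\in C^\infty:\ \mathcal Wf(p)=\mathcal W'f'(p')\text{ for all words }\mathcal W\}.\tag{5.1}$$
By its definition, $J$ is invariant under each differential operator $A_w$. So far $(\mathbf B_2)$ has not been used.

*Step 2: the annihilator in the first model.* Let $M_1\subset L^2(\pi)$ be the closed span of the first components of $M$. Its annihilator $M_1^\perp$ is stable for the reversed model, and $\langle1,\cdot\rangle$ vanishes on it.

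Let $g\in M_1^\perp$ be smooth. Apply Proposition 4.2 and Lemma 4.1(iii) to the reversed model and the subspace $M_1^\perp$. They show that every word in $\widehat L$ and $\Sigma$, applied to $g$, vanishes at $p$. By $(\mathbf B_2)$, $g$ is flat at $p$.

*Step 3: from the minimum to the whole manifold.* Fix $w\in\mathbb R^d$ and $\zeta\ne0$. Let $U\oplus U'$ be the Riesz subspace of $T_w$ at $\zeta$. Put $M_\zeta=M\cap(U\oplus U')$. This is the image of $M$ under the Riesz projection.

The projection of $M_\zeta$ to $U$ is onto. Otherwise some non-zero $g$ in the Riesz subspace of $\widehat T_w$ at $\zeta$ would annihilate its image, and hence $M_1$. By Step 2, $g$ would be flat at $p$, contradicting Lemma 5.2.

The projection of $J\cap(U\oplus U')$ to $U$ is injective. Indeed, if $(0,f')$ lies in this space, then $f'$ is flat at $p'$ by $(\mathbf B_2)$. So $f'=0$ by Lemma 5.2.

By (5.1), $M_\zeta\subset J\cap(U\oplus U')$. The last two paragraphs force
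$$M_\zeta=J\cap(U\oplus U').$$
The right-hand side is invariant under $A_w$. Hence so is the finite-dimensional space $M_\zeta$.

*Step 4: conclusion.* For $f\in M$, the vector $A_w^jP_\lambda f$ is a polynomial in $A_w$ applied to the component of $f$ in $M_\zeta$, where $\zeta=e^{\Delta\lambda}$. It therefore lies in $M_\zeta$. By Lemma 5.3, $M$ is the closed span of the spaces $M_\zeta$.

It follows that $M$ is invariant under $e^{tA_w}$ for every $t>0$ and every $w$. Since $(1,1)\in M$ and $\ell$ vanishes on $M$, the expression (2.1) agrees for the two models at all times $t_1<\dots<t_m$. Thus $Z$ and $Z'$ have the same law in continuous time. The continuous process $\Sigma_t$ is the derivative of the quadratic covariation of $Z$, which proves the first assertion.

*Step 5: the last assertion.* Let $\mathfrak m$ satisfy (b), and assume only $(\mathbf B_0)$ and $(\mathbf B_1)$ for $\mathfrak m'$. Step 1 still applies and gives $(1,1)\in J$. In the notation of Section 5.2, the numbers
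$$L(X^jq)(p)=\sum_i(2\mu_i)^{j+1},\qquad j\ge0,$$
therefore agree in the two models. Hence $\mu=\mu'$.

A polynomial $F_i$, depending only on $\mu$, satisfies $F_i(X)(q-q_0)=4c_{3e_i}x_i^3+O(|x|^4)$ in either model. Applying $L^3$ to the square of this function and evaluating at $p$ gives $c_{3e_i}^2=(c'_{3e_i})^2$. So $\mathfrak m'$ satisfies (b), and hence $(\mathbf B_2)$. ∎

*Proof of Theorem 2.2.* On a fixed manifold, the forms of the operators $A_w$ have the common domain $H^1$ and depend continuously on the model. So do the semigroups and, by elliptic regularity, the stationary densities. Hence $\varphi^{\mathfrak m}$ is continuous for $\mathfrak d$, and $\nu_{\mathfrak m}$ is continuous for $\mathrm W_1$.

Under the additional assumption, $f_{\mathfrak m}$ exists and is continuous in $L^1$. To see this, use a smooth cut-off to discard an arbitrarily small $\pi$-mass containing the boundary and the critical points of $\Sigma$. On the remaining part, the inverse function theorem and integration over the fibres give a density that depends continuously on the model.

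The Poincaré inequality holds uniformly on $\Theta$. Since $B$ is skew-symmetric, there is $\kappa>0$ with $\|e^{tL}f\|\le e^{-\kappa t}\|f\|$ for all centred $f$ and all models in $\Theta$. Disjoint blocks of returns are independent given $\xi$. The Markov property then gives
$$\mathbb E_{\mathfrak m}|\widetilde\varphi_m-\varphi_m^{\mathfrak m}|^2\le\frac{Cm}{n-m+1},\qquad m\le n,$$
uniformly in the argument and the model. Therefore
$$\mathfrak d(\varphi^{\widetilde{\mathfrak m}_n},\varphi^{\mathfrak m})\le2\,\mathfrak d(\widetilde\varphi,\varphi^{\mathfrak m})\to0$$
in probability, uniformly on $\Theta$.

Each loss in the theorem is bounded and continuous on the compact set $\Theta\times\Theta$. By Theorem 2.1, it vanishes wherever $\mathfrak d$ does. It is therefore uniformly small when $\mathfrak d$ is small. ∎

### 5.4 Proofs of Section 4

*Proof of Lemma 4.1.* (i) We have $-h^2A=S_h-h^2B$ and
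$$\|h^2Bf\|\le Ch\,\|h\nabla f\|\le C'h\,(\|S_hf\|+\|f\|).$$
Lemma 5.1 and a Neumann series give the resolvent bound. Deforming $B$ to zero gives the ranks. The numerical range of $-h^2A$ satisfies $\operatorname{Re}z\ge0$ and $|\operatorname{Im}z|\le Ch\sqrt{\operatorname{Re}z}$, so there is no further spectrum in the half-plane. The two norm bounds follow from the contour integrals.

(ii) Fix a cut-off $\chi$ that is supported in the normal chart and equals one near $p$. For a polynomial $P$ put
$$[P](x)=h^{-k/2}\chi(x)P(x/h)\exp\Big(-\frac1{2h^2}\sum_i\omega_ix_i^2\Big).$$
Taylor's formula gives, in $L^2$,
$$-h^2A[P]=\sum_{j<m}h^j[H_jP]+O(h^m).$$
Here the $H_j$ are differential operators with polynomial coefficients. The operator $H_0$ is diagonal in the Hermite polynomials, with spectrum $\mathcal E$.

Define $R_0(z)=(z-H_0)^{-1}$ and $R_j(z)=R_0(z)\sum_{i=1}^jH_iR_{j-i}(z)$. By (i), uniformly on contours avoiding $\mathcal E$,
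$$(z+h^2A)^{-1}[P]=\sum_{j<m}h^j[R_j(z)P]+O(h^m).\tag{5.2}$$
Each $R_j(z)P$ is a rational function of $z$ with values in a finite-dimensional space of polynomials. Its poles lie in $\mathcal E$, and it is $O(|z|^{-2})$ at infinity when $j\ge1$.

Integrate (5.2) around $\mathcal E\cap[0,K]$, with $K$ beyond all these poles. This gives
$$(1-\Pi_{\le K})[P]=O(h^m).\tag{5.3}$$

Next integrate (5.2) around $E$, with $P$ running through a basis of the $E$-eigenspace of $H_0$. By the rank count in (i), we obtain a well-conditioned basis of the range of $\Pi_E$. Its elements have expansions to every order,
$$[P]+\sum_{1\le j<m}h^j[P_j]+O(h^m).\tag{5.4}$$
Multiplying (5.4) by a smooth $g$ again gives an expansion in terms $h^j[\,\cdot\,]$. So (5.3) proves the bound for $(1-\Pi_{\le K})g\Pi_E$. The other bound follows by applying this to $\widehat L$ and transposing.

(iii) The first claim follows from (5.4) for $\widehat L$, by transposition. The level $E_0$ is simple, so
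$$\Pi_{E_0}f=\psi\,\frac{\langle\widehat\psi,f\rangle}{\langle\widehat\psi,\psi\rangle},$$
where $\psi$ and $\widehat\psi$ have expansions (5.4) with $P=1$. Use these with $m\ge k/2+1$. They give $\langle\widehat\psi,f\rangle=h^{k/2}(c_1f(p)+O(h))$ and $\langle1,\psi\rangle=h^{k/2}(c_1+O(h))$, where $c_1>0$. Also $\langle\widehat\psi,\psi\rangle=c_2+O(h)$ with $c_2>0$. This proves the second claim.

(iv) Choose a real smooth $\vartheta$, supported near $p$, such that $\vartheta(p)=0$ and the vector field $B_1=B-2\Gamma(\vartheta,\cdot)$ vanishes at $p$. Then $e^\vartheta Ae^{-\vartheta}$ is the sum of $B_1$ and a self-adjoint operator.

Let $\psi$ be a normalised eigenfunction in the range of $\Pi_E$, with eigenvalue $\lambda$, and put $u=e^\vartheta\psi$. Then
$$\operatorname{Im}\lambda\,\|u\|^2=\operatorname{Im}\int(B_1u)\,\bar u\,d\pi,\qquad\|\nabla u\|=O(h^{-1}).$$
By (5.4), $u=[P]+h[P_1]+O(h^2)$. Here $P$ and $P_1$ depend on $h$ but are bounded in a fixed finite-dimensional space, and $P$ lies in the $E$-eigenspace of $H_0$.

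Replace $\bar u$ by the first two terms of this expansion, at a cost $O(h)$. Then integrate by parts and expand the remaining factor $u$. Since $B_1(p)=0$, the integral equals, up to $O(h)$, a fixed positive multiple of
$$\sum_{i,j}\beta_{ij}\int_{\mathbb R^k}(y_i\partial_jv)\,\bar v\,dy .$$
Here $\sum_{i,j}\beta_{ij}x_i\partial_j$ is the real linear part of $B_1$, and $v$ is the oscillator eigenfunction at level $E$ that corresponds to $P$.

For $i\ne j$, the operator $y_i\partial_j$ shifts oscillator levels by $\pm2\omega_i\pm2\omega_j$. These shifts are non-zero by $(\mathbf B_1)$, so the corresponding integrals vanish. The operator $y_i\partial_i+\frac12$ shifts levels by $\pm4\omega_i$, so the diagonal integrals equal $-\frac12\|v\|^2$. The sum is therefore real, and $\operatorname{Im}\lambda=O(h)$. ∎

*Proof of Proposition 4.2.* Fix finitely many levels and a small $h$, and put $w_0=h^{-2}e_1$. For $w$ near $w_0$, let $\Pi_E(w)$ be the Riesz projections of $A_w$ that continue $\Pi_E$.

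By Lemma 4.1(i) and (iv), the following holds at $w_0$, and hence in a neighbourhood of $w_0$ that may depend on $h$. The eigenvalues belonging to $\Pi_E(w)$ are separated in real part from the rest of the spectrum, and they satisfy $|\operatorname{Im}\lambda|<\pi/\Delta$.

*Step 1: the generator on each level.* The separation in real part makes $\Pi_E(w)$ a Riesz projection of $T_w$. So it preserves $M$, and so do its derivatives in $w$. In particular $M\cap C^\infty\subset M_\infty$.

On the finite-dimensional range of $\Pi_E(w)$, the operator $\Delta A_w$ is the principal logarithm of $T_w$, and hence a polynomial in $T_w$. Thus $A_w$ preserves $M_E:=\Pi_E(w)M$.

*Step 2: one column of $\Sigma$.* Put
$$\Phi(Y)=\int_0^\Delta e^{sA_w}\,Y\,e^{(\Delta-s)A_w}\,ds .$$
The operator $\partial_{w_j}T_w=-2\Phi((\Sigma w)_j)$ preserves $M$.

Consider $\Phi$ on the finite-dimensional space of linear maps from the range of $\Pi_F(w)$ to the range of $\Pi_E(w)$. Its eigenvalues are $\int_0^\Delta e^{s\lambda+(\Delta-s)\lambda'}ds$, where $\lambda$ and $\lambda'$ belong to the levels $E$ and $F$. They are non-zero because $|\operatorname{Im}(\lambda-\lambda')|<2\pi/\Delta$.

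By Step 1, $\Phi$ preserves the subspace $\{Y:YM_F\subset M_E\}$. Its inverse then does so too. Consequently
$$\Pi_E(w)\,(\Sigma w)_j\,\Pi_F(w)\quad\text{preserves }M.\tag{5.5}$$

*Step 3: all entries of $\Sigma$.* Differentiate (5.5) in $w_i$ at $w_0$, and compose with $\Pi_E$ on the left and $\Pi_F$ on the right. With $g=(\Sigma w_0)_j=h^{-2}\Sigma_{1j}$ and $\dot\Pi=\partial_{w_i}\Pi$, the operator
$$\Pi_E\Sigma_{ij}\Pi_F+\Pi_E\dot\Pi_E\,g\,\Pi_F+\Pi_E\,g\,\dot\Pi_F\Pi_F$$
preserves $M$. The resolvent bound of Lemma 4.1(i) gives $\|\dot\Pi_E\|+\|\dot\Pi_F\|=O(1)$.

By Lemma 4.1(ii), for any $m$ and sufficiently large $K$,
$$\Pi_E\dot\Pi_E\,g\,\Pi_F=\sum_{G\le K}\Pi_E\dot\Pi_E\,(\Pi_Gg\Pi_F)+O(h^m).$$
Each summand preserves $M$, by Step 1 and (5.5). The third term is treated in the same way. Hence, for every $m$, the operator $\Pi_E\Sigma_{ij}\Pi_F$ differs by $O(h^m)$ in norm from an operator that preserves $M$.

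*Step 4: invariance of $M_\infty$.* Let $f\in M_\infty$. By Lemma 4.1(ii),
$$\Pi_E\Sigma_{ij}f=\sum_{F\le K}(\Pi_E\Sigma_{ij}\Pi_F)\,\Pi_Ff+O(h^m).$$
By Step 3 and the definition of $M_\infty$, this vector lies within $O(h^m)$ of $M$. Since $m$ is arbitrary, $\Sigma_{ij}f\in M_\infty$.

To treat $L$, Lemma 4.1(iii) allows us to cut $f$ off near the minima, so that $f$ lies in the domain of $A$. Then
$$\Pi_ELf=A\Pi_Ef+h^{-4}\Pi_E(q-q_0)f .$$
The first term lies within $O(h^\infty)$ of $M$, by Step 1 and the bound $\|A\Pi_E\|=O(h^{-2})$. The second does too, because $(q-q_0)f\in M_\infty$. Thus $Lf\in M_\infty$. ∎
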